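# Manipulation of Power Method Tâtonnements in Cobb-Douglas Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an exchange economy with Cobb-Douglas utilities the power method is a tâtonnement, and the measure $\pi$ of pairwise connectivity bounds its rate of convergence. We show that $\pi$ also limits the gain from reporting false demands. In a regular economy, as long as prices stay positive, a single consumer can multiply his utility by at most $2+4/\pi$, whatever the size of the economy. As his share in every commodity tends to zero, the worst-case factor tends to exactly $e^{\pi/e}/\pi$. Without a lower bound on $\pi$, the supremum of the factor over regular economies with $m$ consumers and $n$ commodities is $c_{\min\{n,2m-1\}}$, where $c_1=1$ and $c_{N+1}=c_Ne^{1/(ec_N)}$. This settles a question of Polak. If all consumers may misreport, a pure Nash equilibrium exists whenever true elasticities and endowments are positive. At a Nash equilibrium whose reported economy is regular with connectivity at least $\pi$, no coalition can multiply the utilities of all its members by more than $2/\pi+5/8$. Examples approach the factor $2/\pi$.

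**Keywords:** exchange economy, Cobb-Douglas utility, tâtonnement, pairwise connectivity, incentive ratio, Nash equilibrium

**JEL Classification codes:** C6, C7, D5

## 1 Introduction

An auctioneer who adjusts prices to reported demands has to trust the reports. Hurwicz (1972) showed that consumers can profit from this trust. Roberts and Postlewaite (1976) gave conditions under which the profit disappears in large economies.

Chen et al. (2011) proposed to measure the profit by the *incentive ratio*, the largest factor by which a consumer can raise his utility through a false report. For Fisher markets, where budgets are fixed, Chen et al. (2012) proved that the worst case for Cobb-Douglas utilities is $e^{1/e}\approx1.44$. In exchange economies a report also changes the incomes of others. For Cobb-Douglas economies with $n$ commodities and positive endowments, Polak (2016) obtained the upper bound $n$, the exact value $e^{1/e}$ for $n=2$, and an example with ratio about $1.50$ for $n=3$. He left the tight bound open.

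Eaves (1985) had reduced the equilibrium problem for such economies to finding an eigenvector of a stochastic matrix. Shikhman et al. (2017) observed that the power method for this matrix is a tâtonnement, so that the auctioneer needs no knowledge of tastes or endowments. They proved convergence at the rate $1-\pi$. The measure of *pairwise connectivity* $\pi$ records how much the spending of the owners of any two commodities overlaps.

We ask whether the overlap that makes this tâtonnement fast also protects it against manipulation. The answer is yes. For regular economies and positive prices, the worst-case incentive ratio lies between $e^{\pi/e}/\pi$ and $2+4/\pi$. The first value is exact in the limit of small ownership shares. We also determine the worst case exactly for every number of consumers and commodities, which answers Polak's question.

Finally, we let all consumers misreport. This game has been studied for Fisher markets by Adsul et al. (2010) and Brânzei et al. (2014, 2017), and for linear exchange economies by Mehta and Sohoni (2013). In Cobb-Douglas exchange economies its efficiency loss is unbounded. We determine the worst loss, up to an additive constant, in terms of the connectivity of the reported economy.

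Section 2 describes the bundles a strategic consumer can obtain. Section 3 treats the incentive ratio, and Section 4 treats Nash equilibria. Proofs not given in the text are collected in the Appendix.

**Notation.** Vectors are columns, with components $x^{(j)}$. We write $xy$ for the scalar product and $x\circ y$ for the componentwise product. Quotients $x/y$, positive parts $x_+$ and inequalities are also componentwise. The vector of ones is $\mathbf 1$, and $e$ is Euler's number. We put
$$x(S)=\sum_{j\in S}x^{(j)},\qquad \operatorname{osc}x=\max_jx^{(j)}-\min_jx^{(j)}.$$
The spectral radius of a matrix $M$ is $\rho(M)$. A power with exponent zero is read as $1$.

## 2 Exchange economy with a strategic consumer

There are $m\ge2$ consumers and $n\ge2$ commodities. Consumer $i$ has a nonzero endowment $\omega_i\ge0$ and the utility
$$u_i(x)=\prod_{j=1}^n\big(x^{(j)}\big)^{\alpha_{ij}},\qquad \alpha_i=(\alpha_{ij})_{j=1}^n\ge0,\quad \mathbf 1\alpha_i=1.$$
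Since $u_i$ is homogeneous of degree one, multiplying utility by a factor is worth the same as multiplying consumption by that factor. We choose units so that $\sum_i\omega_i=\mathbf 1$.

At prices $p>0$ consumer $i$ demands $(\omega_ip)\,\alpha_i/p$. The value of aggregate demand, commodity by commodity, is thus $Ap$, where
$$A=\sum_{i=1}^m\alpha_i\omega_i^T$$
is column-stochastic. The power method tâtonnement takes these values as the next prices:
$$p_{k+1}=Ap_k,\qquad p_0>0,\quad\mathbf 1p_0=1.\tag{T1}$$

We call the economy *irreducible* if $A$ is irreducible. In the terminology of Shikhman et al. (2017), it has symmetric access and no submarkets. Its equilibrium prices are then positive and unique up to scale.

**Definition 1 (Connectivity and regularity, Shikhman et al. (2017))** *The measure of pairwise connectivity of an irreducible economy is*
$$\pi(A)=\min_{j,j'}\sum_{\ell=1}^n\min\{A_{\ell j},A_{\ell j'}\}.$$
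*An economy is regular if it is irreducible and $\pi(A)>0$.*

For $\pi\in(0,1]$, we say that an economy is *$\pi$-connected* if it is irreducible and $\pi(A)\ge\pi$. In this case
$$\operatorname{osc}(A^Tf)\le(1-\pi)\operatorname{osc}f\qquad\text{for all }f\in\mathbb R^n.\tag{1}$$
This is the inequality of Dobrushin (1956). To see it, remove from two columns of $A$ their common part. The remainders are nonnegative and have the same sum, which is at most $1-\pi$.

Now let consumer 1 of an irreducible economy act strategically, while the others remain truthful. We abbreviate
$$u=u_1,\qquad a=\alpha_1,\qquad w=\omega_1,\qquad B=A-aw^T=\sum_{i\ge2}\alpha_i\omega_i^T.$$
The column sums of $B$ form the vector $\mathbf 1-w$. Since $A$ is irreducible, $0\le B\le A$ and $B\neq A$, we have $\rho(B)<1$. Hence $G=(I-B)^{-1}=\sum_{k\ge0}B^k$ is nonnegative. We normalize the truthful equilibrium prices $p$ by $wp=1$. Then $p$ and the truthful bundle $x^*$ of consumer 1 satisfy
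$$p=Bp+a,\qquad x^*=a/p.\tag{2}$$

In round $k$, consumer 1 may submit any demand that exhausts his budget and keeps prices positive. If $b_k\ge0$ is the vector of values of this demand, T1 becomes
$$p_{k+1}=Bp_k+b_k>0,\qquad\mathbf 1b_k=wp_k.\tag{3}$$
The rest points of this process lead to the following definition.

**Definition 2 (Outcome and incentive ratio)** *A bundle $x\ge0$ is an outcome if there are prices $q>0$ with*
$$q=Bq+x\circ q.\tag{4}$$
*The incentive ratio $\zeta$ of consumer 1 is the supremum of $u(x)/u(x^*)$ over all outcomes.*

Summing (4) gives the budget equation $qx=qw$. So $q$ is an equilibrium of the economy in which consumer 1 reports the elasticities $x\circ q/(qx)$. Positivity of prices is essential. Polak (2016) shows that the ratio is unbounded, already for $m=n=2$, if a consumer may drive a price to zero and then collect that commodity.

A consumer might also prevent convergence, for instance by sustaining a price cycle. To evaluate such behavior, suppose that endowments are renewed in every round. Suppose also that each commodity is divided in proportion to the values demanded, as at the trading posts of Shapley and Shubik (1977). Consumer 1 then receives $x_k=b_k/p_{k+1}$ in round $k$. One set describes both kinds of manipulation:
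$$\mathcal X=\{x\ge0\mid\rho(B+\operatorname{diag}x)\le1\}.$$
We call it the *attainable set* of consumer 1.

**Theorem 1 (Attainable set)** *Let the economy be irreducible.*

- *(a) The set $\mathcal X$ is compact and convex, and it contains all outcomes. For every $x\in\mathcal X$ and $t\in[0,1)$, some constant report of positive elasticities makes T1 converge to a rest point whose outcome is larger than $tx$ in every component. In particular, $\zeta=\max_{x\in\mathcal X}u(x)/u(x^*)$.*
- *(b) For every sequence (3), all accumulation points of $\frac1K\sum_{k<K}x_k$ lie in $\mathcal X$, and*
$$\limsup_{K\to\infty}\frac1K\sum_{k<K}u(x_k)\le\zeta\,u(x^*).$$

Thus every upper bound on $\zeta$ also covers strategies that depend on time and on past prices. In examples we shall use one further consequence. If $B$ is triangular, then $\mathcal X$ is the box given by $0\le x^{(j)}\le1-B_{jj}$.

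## 3 Incentive ratio for Cobb-Douglas economies

Our first bounds do not depend on the numbers of consumers and commodities.

**Theorem 2 (Incentive ratio I)** *Let $\pi\in(0,1]$ and $0<\varepsilon<\pi$.*

- *(a) In a $\pi$-connected economy, $px\le(2+4/\pi)\,pw$ for all $x\in\mathcal X$, and*
$$\zeta\le2+\frac4\pi.$$
- *(b) If, in addition, $w\le\varepsilon\mathbf 1$, then*
$$\zeta\le\frac{e^{\pi/e}}{\pi-\varepsilon}.$$
- *(c) The supremum of $\zeta$ over $\pi$-connected economies of all sizes with $w\le\varepsilon\mathbf 1$ is at least $e^{\pi/e}/\pi$.*

The proof of (b) refines the perturbation bound of Seneta (1988) for stationary distributions. That bound controls the change of prices by $1/\pi$ times the income of consumer 1 at the manipulated prices. A large owner can inflate this income by bidding for his own commodities, so (a) needs a different argument. Part (c) is proved by the next example.

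**Example 1 (Chain of buyers)** There are commodities $1,\dots,K$ and a commodity $n=K+1$, which serves as money. Consumer 1 owns the share $\eta\in(0,\varepsilon]$ of everything. His elasticities are $s=\pi/e$ for money and $(1-s)/K$ for each other commodity.

The rest of each commodity belongs to a separate consumer. For $j<K$, the owner of $j$ spends the fraction $1-\pi$ on commodity $j+1$ and the fraction $\pi$ on money. The owners of $K$ and of money desire only money. All columns of $A$ contain $\eta a>0$ and a further mass $(1-\eta)\pi$ on money. So the economy is $\pi$-connected.

The matrix $B$ is triangular with diagonal $(0,\dots,0,1-\eta)$. Hence $x=(1,\dots,1,\eta)$ lies in $\mathcal X$. Put $\theta=(1-\eta)(1-\pi)$. Equation (2) and $\mathbf 1p=1/\eta$ give
$$p^{(j)}=a^{(j)}\frac{1-\theta^j}{1-\theta}\quad(j\le K),\qquad p^{(n)}\ge\frac1\eta-\frac1\pi.$$
Therefore
$$\zeta\ge\left(\frac{1-\eta/\pi}{s}\right)^{s}\ \prod_{j=1}^K\left(\frac{1-\theta^j}{1-\theta}\right)^{(1-s)/K}.$$
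As $K\to\infty$ and $\eta\to0$, the right-hand side tends to $s^{-s}\pi^{-(1-s)}=e^{\pi/e}/\pi$. $\square$

In this example, a truthful consumer 1 finances his own competitors: what he pays for one commodity is bid against him for the next. He does better with tiny bids that increase rapidly along the chain. Connectivity limits the gain because it diverts the fraction $\pi$ of the competing money at every step.

For large owners we have not determined the exact worst case. It can exceed $e^{\pi/e}/\pi$.

**Example 2 (Large owner)** Let
$$\omega_1=\omega_3=(0,\tfrac12,\tfrac12),\qquad\omega_2=(1,0,0),$$
$$\alpha_1=(\tfrac12,\tfrac16,\tfrac13),\qquad\alpha_2=(\tfrac14,\tfrac1{12},\tfrac23),\qquad\alpha_3=(0,0,1).$$
Every column of $A$ equals $\alpha_2$, so $\pi(A)=1$ and $x^*=(\frac34,\frac34,\frac3{16})$. The matrix $B$ is triangular with diagonal $(\frac14,0,\frac12)$. Hence $(\frac34,1,\frac12)\in\mathcal X$, and $\zeta\ge(256/27)^{1/6}>1.45>e^{1/e}$. $\square$

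Next we drop the lower bound on connectivity and fix the size of the economy. Define
$$c_1=1,\qquad c_{N+1}=c_N\exp\frac1{e\,c_N}.$$
Thus $c_2=e^{1/e}$, $c_3\approx1.864$ and $c_4\approx2.270$. Since $1/e\le c_{N+1}-c_N\le1/e+O(1/c_N)$, we have $c_N=N/e+O(\ln N)$.

**Theorem 3 (Incentive ratio II)** *Every irreducible economy with $m\ge2$ consumers and $n\ge2$ commodities satisfies*
$$\zeta\le c_{\min\{n,\,2m-1\}}.$$
*For each $m$ and $n$, this number is the supremum of $\zeta$ over economies with positive elasticities and endowments. It is therefore also the supremum over regular economies.*

**Remark 1 (Comparison to Chen et al. (2012) and Polak (2016))** Fisher markets correspond to proportional endowments, for which $\pi(A)=1$. At $\pi=1$, the value $e^{\pi/e}/\pi$ in Theorem 2 is the constant of Chen et al. Example 2 shows that $\pi(A)=1$ alone does not imply their bound.

Polak assumes that endowments are positive and that every commodity is desired by someone, both truly and as reported. Then the economy is irreducible and all equilibrium prices are positive, so Theorem 3 gives the tight bound he asked for. For $n=3$ it replaces his range $[1.50,3]$ by $c_3$. It also shows that the ratio grows linearly in $n$ when there are enough consumers, while with two consumers it never exceeds $c_3$. Our constructions use a commodity that only the manipulator desires, a device already present in Polak's example.

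## 4 Nash equilibria of Cobb-Douglas economies

Theorem 2(a) bounds the attainable set by a multiple of the budget set. To study Nash equilibria we need an inclusion in the opposite direction. Let $\mu(\pi)$ be the solution larger than $1$ of
$$\frac1\mu+\frac1{\mu-1}=\pi.$$
For $\pi\in(0,1]$ we have
$$\mu(\pi)=\frac{2+\pi+\sqrt{4+\pi^2}}{2\pi}\le\frac2\pi+\frac58.$$

**Theorem 4 (Affordable bundles)** *In a $\pi$-connected economy, let $0\le x\le\mathbf 1$ and $px\le pw$. Then $x/\mu(\pi)\in\mathcal X$. For every $\pi\in(0,1]$, the constant $\mu(\pi)$ is the smallest with this property.*

Now let every consumer $i$ report elasticities $\beta_i$. The auctioneer faces the *reported economy*, whose matrix is $\sum_i\beta_i\omega_i^T$. The attainable set of each consumer is formed from the reports of the others.

**Definition 3 (Nash equilibrium)** *The reports form a Nash equilibrium if the reported economy is regular and the bundle $x_i$ of each consumer in its exchange equilibrium maximizes his true utility over his attainable set.*

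By Theorem 1, no consumer can then gain from another report that keeps prices positive. Nor can he gain, on long-run average, from a varying strategy.

**Theorem 5 (Existence)** *If all true elasticities and endowments are positive, there is a Nash equilibrium in which all reported elasticities are positive.*

The hypothesis holds on an open and dense set of economies of full Lebesgue measure.

**Theorem 6 (Efficiency)** *Let $(x_i)_{i=1}^m$ be the allocation at a Nash equilibrium whose reported economy is $\pi$-connected. Let a nonempty coalition $C$ choose bundles $y_i\ge0$ with $\sum_{i\in C}y_i\le\sum_{i\in C}\omega_i$. Then*
$$u_i(y_i)\le\mu(\pi)\,u_i(x_i)\qquad\text{for some }i\in C.$$
*For every $\pi\in(0,1]$, the statement fails if $\mu(\pi)$ is replaced by a number below $2/\pi$.*

**Proof:** Let $q$ be the equilibrium prices of the reported economy. Some $i\in C$ has $qy_i\le q\omega_i$, and clearly $y_i\le\mathbf 1$. By Theorem 4, applied to the reported economy, $y_i/\mu(\pi)$ lies in his attainable set. Hence $u_i(x_i)\ge u_i(y_i)/\mu(\pi)$. The last assertion follows from Example 3. $\square$

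**Example 3 (Bilateral monopoly)** Let $m=n=2$, $\beta=\pi/2$ and $0<\eta\le\frac12$. Consumer 1 owns $(1-\eta,\eta)$ and reports $(1-\beta,\beta)$. His true elasticities $a$ are proportional to
$$\left(\frac{\eta(1-\beta)}{\beta},\ \frac{(1-\eta)\beta}{1-\beta}\right).$$
Consumer 2 has the same data with the commodities interchanged. The reported matrix is symmetric with off-diagonal entries in $[\beta,\frac12]$, so the reported economy is $\pi$-connected. The two prices are equal, and consumer 1 receives $(1-\beta,\beta)$.

By (4), each of his outcomes satisfies $x<\mathbf 1$ and
$$\frac{\eta\beta}{1-x^{(1)}}+\frac{(1-\eta)(1-\beta)}{1-x^{(2)}}=1.$$
The left-hand side is convex, and its gradient at his bundle is $v=\big(\frac\eta\beta,\frac{1-\eta}{1-\beta}\big)$. Thus no outcome costs more than his bundle at prices $v$. His bundle is optimal under this linear constraint, because $a$ is proportional to $v\circ(1-\beta,\beta)$. By symmetry, the reports form a Nash equilibrium.

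As $\eta\to0$, we have $a\to(0,1)$, and both utilities tend to $\beta=\pi/2$. The allocation $y_i=\alpha_i$ is feasible, and its utilities tend to $1$. $\square$

In Theorem 6, connectivity depends on the reports. It can also be secured in advance.

**Example 4 (Taxation)** Suppose that the fraction $\tau>0$ of all endowments is collected, and that consumer $i$ receives the share $\kappa_i$ of the collected bundle. Whatever is reported, every column of the resulting matrix is at least $\tau\sum_i\kappa_i\beta_i$. Hence the reported economy is $\tau$-connected at every Nash equilibrium of the taxed economy. No reallocation can then multiply all utilities by more than $2/\tau+5/8$. $\square$

## References

- Adsul, B., Babu, C. S., Garg, J., Mehta, R., and Sohoni, M. (2010). Nash equilibria in Fisher market. *Proceedings of SAGT 2010*, 30–41.
- Brânzei, S., Chen, Y., Deng, X., Filos-Ratsikas, A., Frederiksen, S., and Zhang, J. (2014). The Fisher market game: equilibrium and welfare. *Proceedings of AAAI 2014*.
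- Brânzei, S., Gkatzelis, V., and Mehta, R. (2017). Nash social welfare approximation for strategic agents. *Proceedings of EC 2017*. arXiv:1607.01569.
- Chen, N., Deng, X., and Zhang, J. (2011). How profitable are strategic behaviors in a market? *Proceedings of ESA 2011*, 106–118.
- Chen, N., Deng, X., Zhang, H., and Zhang, J. (2012). Incentive ratios of Fisher markets. *Proceedings of ICALP 2012*, Part II, 464–475.
- Cohen, J. E. (1981). Convexity of the dominant eigenvalue of an essentially nonnegative matrix. *Proceedings of the American Mathematical Society*, 81:657–658.
- Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and its Applications*, 1:65–80.
- Eaves, B. C. (1985). Finite solution of pure trade markets with Cobb-Douglas utilities. *Mathematical Programming Study*, 23:226–239.
- Hurwicz, L. (1972). On informationally decentralized systems. In McGuire, C. B. and Radner, R., editors, *Decision and Organization*. North-Holland, Amsterdam.
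- Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 12:283–284.
- Mehta, R. and Sohoni, M. (2013). Exchange markets: strategy meets supply-awareness. *Proceedings of WINE 2013*, 361–362.
- Polak, I. (2016). The incentive ratio in exchange economies. arXiv:1609.02423.
- Roberts, D. J. and Postlewaite, A. (1976). The incentives for price-taking behavior in large exchange economies. *Econometrica*, 44:115–127.
- Seneta, E. (1988). Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability*, 20:228–230.
- Shapley, L. and Shubik, M. (1977). Trade using one commodity as a means of payment. *Journal of Political Economy*, 85:937–968.
- Shikhman, V., Nesterov, Yu., and Ginsburgh, V. (2017). Power method tâtonnements for Cobb-Douglas economies. CORE Discussion Paper 2017/24.

## Appendix

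**Proof of Theorem 1:** We use the standard fact that $M\ge0$, $q>0$ and $Mq\le cq$ imply $\rho(M)\le c$.

(a) By this fact, all outcomes lie in $\mathcal X$. The set $\mathcal X$ is closed and contained in $[0,1]^n$. The spectral radius of a nonnegative matrix is a convex function of its diagonal (Cohen, 1981), so $\mathcal X$ is convex.

Let $x\in\mathcal X$ and $t\in[0,1)$. The same convexity and $\rho(B)<1$ give $\rho(B+t\operatorname{diag}x)<1$. Therefore
$$q=(I-B-t\operatorname{diag}x)^{-1}\mathbf 1>0,$$
and $x'=tx+\mathbf 1/q$ is an outcome with prices $q$. Let consumer 1 report $\beta=x'\circ q/(qx')>0$. The matrix $B+\beta w^T$ is positive wherever $A$ is, and it has a positive column. It is thus irreducible and aperiodic, so T1 converges to a multiple of its fixed vector $q$.

(b) By (3), we have $\mathbf 1p_k=1$ and $Bp_k=(\mathbf 1-x_k)\circ p_{k+1}$. Let $\bar x$ be the average of $x_0,\dots,x_{K-1}$. In the spirit of Kingman (1961), let $\tilde p$ be the componentwise geometric mean of $p_0,\dots,p_{K-1}$. Put $c=1/\min_jp_0^{(j)}\ge1$. Hölder's inequality and the inequality of arithmetic and geometric means give
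$$(B\tilde p)^{(j)}\le\prod_{k<K}\big((Bp_k)^{(j)}\big)^{1/K}=\tilde p^{(j)}\left(\frac{p_K^{(j)}}{p_0^{(j)}}\prod_{k<K}\big(1-x_k^{(j)}\big)\right)^{1/K}\le c^{1/K}\big(1-\bar x^{(j)}\big)\tilde p^{(j)}.$$
Hence $\rho(B+\operatorname{diag}\bar x)\le c^{1/K}$, and every accumulation point lies in $\mathcal X$. The bound on utilities follows because $u$ is concave and continuous on $[0,1]^n$. $\square$

**Preliminaries for Theorems 2 and 3.** By Theorem 1(a), it suffices to prove the upper bounds for positive outcomes $x$. Fix such an outcome with prices $q$, and put $b=x\circ q$. We are free to multiply $q$ and $b$ by a common positive number. We have
$$q=Bq+b,\qquad\mathbf 1b=wq,\qquad x\le\mathbf 1.\tag{5}$$
For $a^{(j)}>0$, put $r_j=p^{(j)}x^{(j)}/a^{(j)}$. If $J$ is a random commodity with distribution $a$, then
$$\ln\frac{u(x)}{u(x^*)}=\mathbb E\ln r_J.$$

We use two elementary inequalities. Let $R>0$ and $\Lambda$ be random variables with finitely many values, and put $s_l=\mathbb P(\Lambda=l)$. Jensen's inequality on each event $\{\Lambda=l\}$ gives
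$$\exp(\mathbb E\ln R)\le\prod_l\left(\frac{\mathbb E[R;\Lambda=l]}{s_l}\right)^{s_l},\tag{6}$$
where $\mathbb E[R;F]$ is the expectation of $R$ times the indicator of $F$. Further, for $L,V>0$ and $s\in[0,1]$,
$$L^{1-s}(V/s)^s\le L\exp\frac{V}{eL},\tag{7}$$
with equality if $s=V/(eL)$.

**Proof of Theorem 2:** Once the scale of $q$ is chosen, we put $y=(p-q)_+$ and $z=(q-p)_+$. By (2) and (5),
$$y-z=B(y-z)+a-b,\qquad p\circ x\le b+y.\tag{8}$$

(a) Put $\lambda=\pi/2$, and order the commodities by increasing $q^{(j)}/p^{(j)}$. Move a vector $f$ continuously from $0$ to $\mathbf 1$ by raising its components one at a time in this order. The smallest component of $A^Tf$ moves continuously from $0$ to $1$. Stop when it equals $\lambda$. Scale $q$ so that it agrees with $p$ in the component being raised at that moment.

Then $f^{(j)}=1$ where $y^{(j)}>0$, and $f^{(j)}=0$ where $z^{(j)}>0$. By (1), all components of $A^Tf$ lie in $[\lambda,1-\lambda]$. Since $B^Tf=A^Tf-(af)w$ is nonnegative and $0\le af\le1$, we get
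$$(\lambda\mathbf 1-w)_+\le B^Tf\le(1-\lambda)\mathbf 1.$$
The scalar product of $f$ with the equation in (8) now gives
$$\lambda\,\mathbf 1y+(\lambda\mathbf 1-w)_+\,z\le1.$$
Let $U=\{j\mid q^{(j)}\ge2p^{(j)}\}$. On $U$ we have $p\le z$, so
$$\lambda\,p(U)\le(\lambda\mathbf 1-w)_+\,z+wp.$$
As $wp=1$, the last two inequalities yield $\mathbf 1y+p(U)\le2/\lambda$.

The vector $y'=(2p-q)_+$ is positive exactly on the complement $U^c$. Summing the equation $2p-q=B(2p-q)+2a-b$ over $U^c$, we obtain
$$\mathbf 1y'\le\mathbf 1(By')+2-b(U^c)\le\mathbf 1y'+2-b(U^c).$$
Thus $b(U^c)\le2$. Using $x\le\mathbf 1$ on $U$ and the inequality in (8) on $U^c$, we conclude that
$$px\le p(U)+\mathbf 1y+b(U^c)\le\frac4\pi+2.$$
Finally, $u(x)/u(x^*)\le\mathbb E\,r_J\le px$.

(b) Put $\lambda=\pi-\varepsilon\in(0,1)$. Scale $q$ so that $\mathbf 1q=\mathbf 1p$, and let $d=\mathbf 1y=\mathbf 1z$. Let $f$ be the indicator vector of $S=\{j\mid y^{(j)}>0\}$. By (1) and $0\le w\le\varepsilon\mathbf 1$,
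$$\operatorname{osc}(B^Tf)\le1-\pi+\varepsilon=1-\lambda.$$
The scalar product of $f$ with the equation in (8) gives $d\le(1-\lambda)d+a(S)-b(S)$. Hence $\lambda d+b(S)\le a(S)\le1$. It follows that
$$\sum_{j\in S}p^{(j)}x^{(j)}\le b(S)+d\le\frac{a(S)}\lambda,$$
and
$$\sum_{j\notin S}p^{(j)}x^{(j)}\le\mathbf 1b=wq\le1+\varepsilon d\le\frac\pi\lambda.$$
Apply (6) to $R=r_J$, with $\Lambda$ indicating whether $J\in S$. Then apply (7) with $L=1/\lambda$, $V=\pi/\lambda$ and $s=1-a(S)$. The result is $u(x)/u(x^*)\le e^{\pi/e}/\lambda$.

(c) This was shown in Example 1. $\square$

**Proof of Theorem 3:** For a probability vector $(s_1,\dots,s_N)$, write $S_l=s_1+\dots+s_l$. We first note that
$$c_N=\max_s\prod_{l=1}^N(S_l/s_l)^{s_l},\tag{9}$$
and that the maximum is attained at a positive vector. Indeed, by induction the maximum for fixed $s_N$ is $c_{N-1}^{1-s_N}s_N^{-s_N}$, and (7) applies with $V=1$.

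Follow a coin through the truthful economy. From commodity $j$ it passes to consumer $i$ with probability $\omega_i^{(j)}$. It stops if $i=1$. From a consumer $i\ge2$ it passes to commodity $j$ with probability $\alpha_{ij}$. Since $\rho(B)<1$, the coin stops almost surely. Started at commodity $k$, it visits commodity $j$ on average $G_{jk}$ times. Recall that $p=Ga$ and $q=Gb$. For $a^{(j)}>0$, put $t_j=b^{(j)}/a^{(j)}$, so that $r_j=t_jp^{(j)}/q^{(j)}$.

*Step 1: the bound $c_n$.* Let $h_{kj}$ be the probability that a coin started at commodity $k$ ever visits commodity $j$. Then $h_{jj}=1$ and $G_{jk}=h_{kj}G_{jj}$. Number the commodities with $a^{(j)}>0$ first, by increasing $t_j$. For such $j$ we have $b^{(k)}\ge t_ja^{(k)}$ for all $k\ge j$. Therefore
$$r_j=\frac{t_j\sum_ka^{(k)}h_{kj}}{\sum_kb^{(k)}h_{kj}}\le1+\frac{\sum_{k<j}a^{(k)}h_{kj}}{\sum_{k\ge j}a^{(k)}h_{kj}}\le\frac{a^{(1)}+\dots+a^{(j)}}{a^{(j)}}.$$
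By (9), $\zeta\le c_n$.

*Step 2: the bound $c_{2m-1}$.* Put $g_i=\omega_iq/\omega_ip$, and number the truthful consumers so that $g_2\le\dots\le g_m$. For $i\ge2$, let $H_{ji}$ be the probability that a coin started at commodity $j$ visits consumer $i$. Define
$$\sigma_i=\sum_ja^{(j)}H_{ji},\qquad f_{ij}=\alpha_{ij}\,\omega_ip,\qquad f_j=\sum_{i\ge2}f_{ij}.$$
Let $\Gamma_i$ be the expected number of visits to consumer $i$ by a coin started there, counting the start. Then
$$\omega_ip=\Gamma_i\sigma_i,\qquad\omega_iq=\Gamma_i\sum_jb^{(j)}H_{ji},\qquad\frac1{\Gamma_i}=\sum_j\alpha_{ij}(1-H_{ji}),$$
the last sum being the probability of never returning to $i$. Consequently,
$$\sum_jb^{(j)}H_{ji}=g_i\sigma_i,\qquad\sum_jf_{ij}(1-H_{ji})=\sigma_i.\tag{10}$$

We have $p^{(j)}=a^{(j)}+f_j$ and $q^{(j)}=b^{(j)}+\sum_{i\ge2}g_if_{ij}$. Consider $j$ with $a^{(j)}>0$. If $f_j=0$, then $r_j=1$. Otherwise,
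$$\frac1{r_j}=\sum_{i\ge2}\frac{f_{ij}}{f_j}\cdot\frac1{r_{ij}},\qquad\text{where}\quad r_{ij}=\frac{t_j\,(a^{(j)}+f_j)}{t_ja^{(j)}+g_if_j}.$$
By concavity of the logarithm, $\ln r_j\le\sum_{i\ge2}(f_{ij}/f_j)\ln r_{ij}$. The definition of $r_{ij}$ shows that
$$r_{ij}\le1\quad\text{if }t_j\le g_i,\qquad r_{ij}\le\min\left\{\frac{t_j}{g_i},\ 1+\frac{f_j}{a^{(j)}}\right\}\quad\text{if }t_j>g_i.\tag{11}$$

Draw $J$ from $a$. If $f_J=0$, put $R=1$. Otherwise draw a consumer $Q$, equal to $i$ with probability $f_{iJ}/f_J$, and put $R=r_{QJ}$. Then $\mathbb E\ln r_J\le\mathbb E\ln R$.

Next, start a coin at $J$, independently of $Q$ given $J$. Let $M$ be the smallest index $i\ge2$ of a consumer it visits, with $M=\infty$ if there is none. Define
$$\Lambda=\begin{cases}1&\text{if }f_J=0\text{ or }t_J\le g_Q,\\ \min\{2M-2,\ 2Q-1\}&\text{otherwise.}\end{cases}$$
Thus $\Lambda\in\{1,\dots,2m-1\}$. Let $s_l=\mathbb P(\Lambda=l)$. If the coin visits consumer $i\ge2$, then $\Lambda\le2i-2$. Hence $\sigma_i\le S_{2i-2}$.

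We claim that $\mathbb E[R;\Lambda=l]\le S_l$ for every $l$. For $l=1$ this holds because $R\le1$ on that event. Let $i\ge2$.

If $\Lambda=2i-2$, the coin visits $i$ and $Q\ge i$. By (11), $R\le t_J/g_Q\le t_J/g_i$. With (10),
$$\mathbb E[R;\Lambda=2i-2]\le\frac1{g_i}\sum_jb^{(j)}H_{ji}=\sigma_i\le S_{2i-2}.$$

If $\Lambda=2i-1$, then $Q=i$ and the coin avoids $i$. By (11), $R\le1+f_J/a^{(J)}$. With (10),
$$\mathbb E[R;\Lambda=2i-1]\le s_{2i-1}+\sum_jf_{ij}(1-H_{ji})=s_{2i-1}+\sigma_i\le S_{2i-1}.$$

This proves the claim. Now (6) and (9) give $\zeta\le c_{2m-1}$.

*Step 3: sharpness.* Let $N=\min\{n,2m-1\}$ and $\eta\in(0,1)$. We first build an economy with $N$ commodities. Consumer 1 owns commodity $N$, and $a=(s_1,\dots,s_N)$ is a positive maximizer in (9). Let $P$ be the set of positive indices among $N-1,N-3,\dots$. For each $j\in P$, one consumer owns commodity $j$ and, if $j>1$, commodity $j-1$. His elasticities are $1-\eta$ for $j$ and $\eta$ for $j+1$.

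This economy has $1+\lfloor N/2\rfloor\le m$ consumers. It is irreducible, since $A_{j+1,j}>0$ for $j<N$ and the last column of $A$ is positive. The matrix $B$ is triangular, with $B_{jj}=1-\eta$ on $P$ and $B_{jj}=0$ elsewhere. So $\mathcal X$ contains the bundle $x$ that equals $\eta$ on $P$ and $1$ elsewhere. Solving (2) recursively, with $S_0=0$, gives
$$p^{(j)}=\frac{S_j}\eta-S_{j-1}\quad(j\in P),\qquad p^{(j)}=S_j\quad(j\notin P).$$
Hence $p^{(j)}x^{(j)}\to S_j$ for all $j$ as $\eta\to0$, and $u(x)/u(x^*)\to c_N$.

To reach $m$ consumers, split a truthful consumer into identical parts. This leaves $B$ unchanged. To reach $n$ commodities, replace one commodity by several copies with the same ownership, and divide each consumer's elasticity equally among the copies. Dividing prices and bids in the same way preserves outcomes and their utilities, so $\zeta$ does not decrease.

Finally, by Theorem 1(a),
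$$\zeta=\sup_{b>0}\frac{u(b/Gb)}{u(a/Ga)}.$$
For fixed $b$, this quotient is continuous in the data near our economy, because $a>0$ and $\rho(B)<1$. Thus $\zeta$ is lower semicontinuous there. A small perturbation makes all elasticities and endowments positive, at an arbitrarily small loss in $\zeta$. $\square$

**Proof of Theorem 4:** Put $\varphi=G^Tx\ge0$ and $s=a\varphi=px\le1$. Then
$$\varphi=x+B^T\varphi=x-sw+A^T\varphi.\tag{12}$$
Let $M$ be the largest component of $\varphi$, and let $\nu=\varphi^{(l)}$ be the smallest. We have $\nu\le a\varphi\le1$. We show that $M\le\mu(\pi)$, and for this we may assume $M>1$.

The second form of (12), inequality (1) and $x\le\mathbf 1$ give
$$\pi(M-\nu)\le1+w^{(l)}-x^{(l)}.$$
The first form gives $\nu\le x^{(l)}+(1-w^{(l)})M$. As $M>1$, this implies $w^{(l)}-x^{(l)}\le1-\nu/M$. Therefore
$$\pi\le\frac{2-\nu/M}{M-\nu}=\frac1M+\frac1{M-\nu}\le\frac1M+\frac1{M-1},$$
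which means that $M\le\mu(\pi)$.

The column sums of the nonnegative matrix $(\operatorname{diag}x)G$ are the components of $\varphi$. For $0\le t<1/\mu(\pi)$ we can therefore define
$$b=\big(I-t(\operatorname{diag}x)G\big)^{-1}\mathbf 1>0,\qquad q=Gb>0.$$
Then $q-Bq=b\ge t\,x\circ q$, so $tx\in\mathcal X$. Since $\mathcal X$ is closed, $x/\mu(\pi)\in\mathcal X$.

For sharpness, put $\delta=1/\mu(\pi)$ and $\ell=\delta/(1-\delta)$, so that $\delta+\ell=\pi$. Take three consumers with
$$\omega_1=(1-\delta,0),\qquad\omega_2=(\delta,0),\qquad\omega_3=(0,1),$$
$$\alpha_1=(1,0),\qquad\alpha_2=(0,1),\qquad\alpha_3=(\ell,1-\ell).$$
Then
$$A=\begin{pmatrix}1-\delta&\ell\\ \delta&1-\ell\end{pmatrix},\qquad B=\begin{pmatrix}0&\ell\\ \delta&1-\ell\end{pmatrix},\qquad p=\left(\frac1{1-\delta},\,1\right),$$
and $\pi(A)=\pi$. The bundle $x=(0,1)$ satisfies $px=pw$. We compute $\det(I-B-t\operatorname{diag}x)=\delta-t$. For $t>\delta$, the matrix $B+t\operatorname{diag}x$ thus has a real eigenvalue above $1$, and $tx\notin\mathcal X$. $\square$

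**Proof of Theorem 5:** Let $\varepsilon>0$ be a lower bound for all true elasticities and all components of endowments. Put $\delta=\varepsilon^3/2$ and
$$D=\{\beta\in\mathbb R^n\mid\beta\ge\delta\mathbf 1,\ \mathbf 1\beta=1\}.$$
This set is nonempty, compact and convex. Reports in $D$ produce a positive matrix. So the reported economy is regular, and all payoffs are continuous on $D^m$.

Fix reports $\beta_2,\dots,\beta_m\in D$, and let $B=\sum_{i\ge2}\beta_i\omega_i^T>0$. The set $\mathcal X$ is compact, convex and contains positive bundles. Since $\ln u$ is strictly concave on positive bundles, $u$ has a unique maximizer $x>0$ on $\mathcal X$. By monotonicity of $u$, we have $\rho(B+\operatorname{diag}x)=1$.

Let $q$ and $v$ be the right and left Perron vectors of $B+\operatorname{diag}x$, with $\mathbf 1q=1$. Then $x$ is an outcome, and $\beta=x\circ q/(qx)$ is the only report that produces it. We show that $\beta\in D$.

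The gradient of $\rho(B+\operatorname{diag}x)$ with respect to $x$ is a positive multiple of $v\circ q$. By the first-order condition, we can thus scale $v$ so that $v\circ\beta=a$. Put $c=\sum_{i\ge2}\beta_iv$. The eigenvector equation gives
$$v^{(j)}\big(1-x^{(j)}\big)=\sum_{i\ge2}\omega_i^{(j)}\,(\beta_iv)\in[\varepsilon c,\,c].$$
Hence
$$\frac{a^{(j)}(1-x^{(j)})}{c}\le\beta^{(j)}\le\frac{a^{(j)}}{\varepsilon c}.$$
Summing the upper bounds yields $c\le1/\varepsilon$. Therefore $\beta^{(j)}\ge\varepsilon^2(1-x^{(j)})$.

Suppose that $\beta^{(j)}<\delta$. At prices $q$, consumer 1 then spends less than $\delta$ on commodity $j$, while the others spend at least $\varepsilon\delta$. So $1-x^{(j)}\ge\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. This gives $\beta^{(j)}\ge\varepsilon^3/2=\delta$, a contradiction.

The same argument applies to every consumer. Best replies are thus unique and define a map from $D^m$ to itself, which is continuous by the maximum theorem. By Brouwer's theorem it has a fixed point. At this point every consumer maximizes his true utility over his whole attainable set, so it is a Nash equilibrium. $\square$
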